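\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ep}{\epsilon}
\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bS}{\mathbf{S}}
\allowdisplaybreaks

\begin{document}
\title{An Exact Small-signal Stability Test with Explicit Time-scale Separation for Grid-following Inverter Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
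\maketitle

\begin{abstract}
This paper studies $n$ heterogeneous grid-following inverters tied to a stiff grid through an arbitrary network of dynamic $RL$ lines and resistive loads. Each phase-locked loop (PLL) is stable in isolation, the PLLs are slower than the circuit, and the power integrators are slower than the PLLs. For this regime, Jafarpour, Purba, Johnson, Dhople, and Bullo stated a sufficient condition for small-signal stability under an unspecified separation of time scales. We give counterexamples to that condition and replace it with a test that is necessary and sufficient outside marginal cases: two matrices, of orders $3n$ and $n$, give the number of unstable eigenvalues of the full model. The required separation is explicit, though conservative. It is fixed by a normalized stability margin and local inverter data, with no further dependence on network size, topology, or line time constants. The test is passed whenever $\mu\kappa<1$, where $\mu$ is a resonance peak of the isolated PLLs and $\kappa$ is a weighted norm of the impedance matrix. The constant $1$ and the order in $\mu$ are optimal. In the same regime, with well-damped PLLs and small filter capacitors, stability then holds on almost the whole range of the standard power-flow solvability condition.
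\end{abstract}

\section{Introduction}

\paragraph*{Problem description and motivation}
A grid-following inverter estimates the phase of its terminal voltage with a PLL and injects a current referenced to that estimate. The current in turn moves the voltages on which all the PLLs rely. An operating point that solves the power-flow equations can therefore be unstable, and one would like to detect this without assembling a model with thirteen states per inverter and two per line.

Jafarpour, Purba, Johnson, Dhople, and Bullo~\cite{JPJDB} approached the problem by singular perturbation. Their main theorem assumes a power-flow solvability condition taken from~\cite{WBLP}, stability of each isolated PLL, and Hurwitzness of a $2n\times2n$ matrix $M$. It asserts local exponential stability for all values of a time-scale parameter below some $\ep^*>0$. The condition is not claimed to be necessary, $\ep^*$ is not quantified, and $M$ has to be tested anew at every operating point.

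Other work is mostly in the frequency domain. For identical converters and a common $R/L$ ratio, the network splits into single-converter modes~\cite{HXDD}, and grid strength is measured by the generalized short-circuit ratio~\cite{DXWH}. The influence of the power injections on PLL synchronization is examined in~\cite{CP}. Heterogeneous systems are covered by mixed gain--phase conditions~\cite{GP} and their geometric extensions~\cite{BAD,Survey}. These conditions admit general devices and need no time-scale separation, but they are only sufficient and are checked frequency by frequency. Bandwidth separation is applied to the transient stability of a grid-following inverter in~\cite{ZG}. Explicit separation bounds are known for grid-forming controllers~\cite{GCBD,SGCD}. We know of no exact test with an explicit range of validity for heterogeneous grid-following networks.

\paragraph*{Contributions}
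We work with the model and the three time scales of~\cite{JPJDB}, and assume throughout that each isolated PLL is stable.

First, the stability theorem of~\cite{JPJDB} is incorrect as stated, because its proof drops the effect of the PLL angles on the terminal voltages. It fails for one inverter with a large filter capacitor (Example~\ref{ex:one}). It also fails for two inverters with lightly damped PLLs and arbitrarily small powers and capacitors (Example~\ref{ex:two}).

Second, Theorem~\ref{thm:main}\ref{t1} gives the exact condition, at any power-flow solution with nonzero voltages and outside marginal cases. It counts the unstable eigenvalues of the full model for all time-scale ratios below an explicit $\ep^*$. No lower bound on the damping of the lines is needed.

Third, parts~\ref{t2} and~\ref{t3} remove the eigenvalue test when the loading is below an explicit level. For $\ep$-ratios below $\ep^*$, stability follows from one inequality $\mu\kappa<1$, and this follows from a tightened solvability condition. The tightening vanishes to second order as $\mu\to1$ and the capacitors shrink. Corollary~\ref{cor:single} and Example~\ref{ex:two} show that the constant and the order in $\mu$ cannot be improved.

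The proof uses gain bounds at low frequency and passivity at high frequency. This division is due to~\cite{GAL} and was brought to converter networks in~\cite{GP}; see~\cite{HBL} for the passivity of current loops. We combine it with continuation in the time-scale ratios, so that it counts eigenvalues in unstable cases too. Two estimates make the result uniform and sharp: a bound on the frequency variation of any $RL$ network (Lemma~\ref{lem:net}) and a bound on the inverter admittance (Lemma~\ref{lem:gain}).

\paragraph*{Paper organization}
Sections~\ref{sec:inv} and~\ref{sec:net} set up the model. Section~\ref{sec:stab} contains the main theorem and its consequences, and Section~\ref{sec:ex} applies them to data from~\cite{JPJDB}. Supporting lemmas are in the appendices.

\paragraph*{Notation}
We write $\ii=\sqrt{-1}$, $[x]$ for the diagonal matrix of a vector $x$, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute row sum, and $\sigma_{\min}$ for the least singular value. A vector $u=u_1+\ii u_2\in\mathbb C^n$ has real form $(u_1,u_2)\in\mathbb R^{2n}$. A complex matrix $N$ has real form
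$\langle N\rangle=\left(\begin{smallmatrix}\Re N&-\Im N\\ \Im N&\Re N\end{smallmatrix}\right)$,
which is unitarily similar to $\diag(N,\bar N)$. A real diagonal $n\times n$ matrix acts on both halves of a real form. In frequency-domain arguments, real forms are complexified. An eigenvalue is \emph{unstable} if its real part is positive.

\section{Model of One Inverter}\label{sec:inv}

We write equations (1)--(4) of~\cite{JPJDB} in complex per-unit form. Time is measured in units of $1/\omega_{\rm nom}$, and phasors are rotated so that the grid voltage is $1$. An inverter with terminal voltage $v$ and output current $i_o$ obeys
\begin{subequations}\label{eq:inv}
\begin{align}
&\tau_p\dot\eta=\ep_1\big(\Im(e^{-\ii\delta}v)-\eta\big),\qquad T_p\dot\phi=\ep_1\eta,\qquad \tau_p'\dot\delta=\ep_1(\eta+\phi),\label{eq:pll}\\
&\tau_s\dot\sigma_a=\ep_1(\bar v i_o-\sigma_a),\qquad \tau_s'\dot\psi=\ep_1\ep_2(\sigma-\sigma_a),\qquad \tilde\iota=\psi+\ep_1^{-1}T_s\dot\psi,\label{eq:pow}\\
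&\tau_c\dot\gamma=\tilde\iota-\iota,\qquad L_f\dot\iota=\gamma+T_c\dot\gamma-e^{-\ii\delta}v,\label{eq:cur}\\
&\beta\dot v=e^{\ii\delta}\iota-i_o-\ii\beta v.\label{eq:cap}
\end{align}
\end{subequations}
The real states $\eta,\phi,\delta$ belong to the PLL. The complex states are the filtered power $\sigma_a$, the power integrator $\psi$, the current integrator $\gamma$, the inductor current $\iota$ in the PLL frame, and $v$. The set-point is $\sigma=\frac23(p^{\rm ref}-\ii q^{\rm ref})$, and the factor $\frac23$ is also absorbed in $\tau_s'$. The number $\beta$ is the susceptance of the filter capacitor. All constants are positive, except that $T_s=0$ is allowed, and they may differ between inverters. We assume $T_p>\tau_p$, which by the Routh test says that the PLL is stable when $v\ne0$ is held fixed.

The ratios $\ep_1,\ep_2>0$ slow the PLL relative to the circuit and the power integrator relative to the PLL. Take $\ep_1=\ep_2=\ep$ and use $\ep^2t$ as time. Then the circuit time constants are of order $\ep^2$, those of the PLL and the power filter are of order $\ep$, and $\tau_s'$ is fixed. This is the regime of~\cite{JPJDB}.\footnote{The dimensionless transcription in~\cite{JPJDB} has an extra term proportional to $\dot\delta$ in the inductor equation. That term is $O(\ep)$ in our units. It changes neither Step~1 of the proof below nor the instability in our counterexamples for small $\ep$.}

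\section{Model of the Grid-tied Network}\label{sec:net}

\subsection{Lines and Loads}
The network is a connected graph with one grid bus, $n$ inverter buses, any number of resistive load buses, and $m$ lines with positive resistances $R_{\mathcal E}$ and inductances $L_{\mathcal E}$. Let $B_0,B_{\rm I},B_{\rm L}$ be the corresponding row blocks of the incidence matrix, and let $R_{\rm L}$ be the vector of load resistances. With $L=[L_{\mathcal E}]$ and $R=[R_{\mathcal E}]+B_{\rm L}^\top[R_{\rm L}]B_{\rm L}$, the line currents satisfy
\begin{equation}\label{eq:line}
L\dot\xi=-(R+\ii L)\xi+B_{\rm I}^\top v+B_0^\top,\qquad i_o=B_{\rm I}\xi .
\end{equation}
By connectedness, $B_{\rm I}$ has full row rank. Hence $Y(p)=B_{\rm I}(R+pL)^{-1}B_{\rm I}^\top$ has positive definite Hermitian part for imaginary $p$. Put $Z(p)=Y(p)^{-1}$. The matrix $Z=Z(\ii)$ is the Kron-reduced impedance matrix; it is complex symmetric.

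\subsection{Equilibrium Points and Linearization}
In steady state $v=w+Zi_o$, where $w$ is the open-circuit voltage. Fix a solution $v$, with nonzero entries, of the power-flow equation
\begin{equation}\label{eq:pf}
v=w+Z[\bar v]^{-1}\sigma .
\end{equation}
Set $V_k=|v_k|$, $U=[v_k/V_k]$, and $\alpha_k=\sigma_k/V_k^2$. As in~\cite[Lemma~1]{JPJDB}, the system has an equilibrium $x^*$ with
\[
\eta=\phi=0,\quad \delta=\arg v,\quad \sigma_a=\sigma,\quad \psi=\iota=(\alpha+\ii\beta)V,\quad\gamma=V
\]
at each inverter. It does not depend on $\ep_1,\ep_2$.

From now on the state symbols denote deviations from $x^*$. Put $u=U^*\Delta v$, $j=U^*\Delta i_o$, and $\vartheta=[V]\delta$. The linearization is obtained from~\eqref{eq:inv} by setting $\sigma=0$ and substituting
\begin{equation}\label{eq:lin}
e^{-\ii\delta}v\to u-\ii\vartheta,\qquad \bar vi_o\to V(j+\alpha\bar u)
\end{equation}
in~\eqref{eq:pll}--\eqref{eq:cur}, while~\eqref{eq:cap} and~\eqref{eq:line} become
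\begin{equation}\label{eq:lin2}
\beta\dot u=\iota+\ii(\alpha+\ii\beta)\vartheta-j-\ii\beta u,\qquad
L\dot\xi=-(R+\ii L)\xi+B_{\rm I}^\top Uu,\qquad j=U^*B_{\rm I}\xi .
\end{equation}
Let $\cA$ and $\cB$ be the real forms of $u\mapsto[\alpha]\bar u$ and $u\mapsto\ii[\beta]u$. The second term on the right of the first equation is then $(\cB-\cA)(0,\vartheta)$. Let $\cY=\langle U^*Y(\ii)U\rangle$ and $\cZ=\cY^{-1}$. The symmetric part of $\cY+\cB$ is positive definite, so we may define
\begin{equation}\label{eq:G}
G=(\cY+\cB)^{-1}(\cY+\cA)=\begin{pmatrix}G_{11}&G_{12}\\G_{21}&G_{22}\end{pmatrix},
\end{equation}
with blocks of order $n$.

\section{Stability Analysis of the Network Dynamics}\label{sec:stab}

In our coordinates, and up to a positive factor, the matrix tested in~\cite{JPJDB} is
\[
M=-[V](\cY+\cA)(\cY+\cB)^{-1}[\tau_s']^{-1}.
\]
It describes the power integrators when the PLL angles are frozen. The next example shows that this is not enough.

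\begin{example}[A Hurwitz $M$ at an unstable equilibrium]\label{ex:one}
Take one inverter and no load, with $Z=(1+\ii)/2$, $\sigma=8/25$, and $\beta=9/5$. Then $|Z|\,|p^{\rm ref}|<0.34$, so the solvability condition $|Z|\,|p^{\rm ref}|\le3/8$ of~\cite{JPJDB} holds. The high-voltage solution is $v=(28+4\ii)/25$, and $\alpha=1/4$. The matrix $G$ represents $u\mapsto(u+Z\alpha\bar u)/(1+\ii\beta Z)$, so
\[
G=\frac5{164}\begin{pmatrix}9&32\\-40&-1\end{pmatrix}.
\]
Its trace and determinant are positive, and $M$ is similar to a positive multiple of $-G$. All hypotheses of~\cite{JPJDB} are therefore met. However, $G_{22}<0$. By Corollary~\ref{cor:single} below, $x^*$ is unstable for every choice of gains with $T_p>\tau_p$ and all small $\ep_1,\ep_2$.
\end{example}

\subsection{Exact Stability Test via Time-scale Separation}

\begin{definition}[Reduced matrices]\label{def:red}
Let $\Omega=[V_k/\tau'_{s,k}]$. The \emph{PLL matrix} and, when $G_{22}$ is invertible, the \emph{power matrix} are
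\[
A_p=\begin{pmatrix}-[\tau_p]^{-1}&0&-[\tau_p]^{-1}G_{22}[V]\\ [T_p]^{-1}&0&0\\ [\tau_p']^{-1}&[\tau_p']^{-1}&0\end{pmatrix},\qquad
A_s=-\Sigma\Omega,\quad \Sigma=G_{11}-G_{12}G_{22}^{-1}G_{21}.
\]
\end{definition}

The loop gain and the sensitivity of an isolated PLL are
\[
\ell_p(z)=\frac{V(1+T_pz)}{\tau_p'T_pz^2(1+\tau_pz)},\qquad P(z)=\frac1{1+\ell_p(z)} .
\]
We also write $\ell_p$ and $P$ for the diagonal matrices that collect these functions over the inverters. Consider the two families of diagonal $2n\times2n$ matrices
\begin{equation}\label{eq:fam}
\bS_s(z)=\diag\big(z(zI+\Omega)^{-1},\,0\big),\qquad \bS_p(z)=\diag\big(I,\,P(z)\big).
\end{equation}
For diagonal $\bS$, put
\begin{equation}\label{eq:F}
E_0(\bS)=\cA(I-\bS)+\cB\bS,\qquad F(\bS)=I+\cZ E_0(\bS)=(I+\cZ\cB)\big(\bS+G(I-\bS)\big).
\end{equation}

\begin{definition}[Indices]\label{def:ind}
Choose weights
\[
g_k\ge g_k^0:=\tfrac12\big(|\alpha_k+\ii\beta_k|+|\alpha_k-\ii\beta_k|\big)
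\]
and let $W=[g]$. The \emph{loading} $\kappa$, the \emph{PLL peak} $\mu$, and the \emph{margin} $\rho$ are
\[
\kappa=\|W^{1/2}ZW^{1/2}\|,\qquad \mu=\max_k\sup_{\nu\in\mathbb R}|2P_k(\ii\nu)-1|,\qquad
\rho=\min_{\bS}\sigma_{\min}\big(W^{1/2}F(\bS)W^{-1/2}\big),
\]
where $\bS$ ranges over $\bS_s(z)$ and $\bS_p(z)$ with $z\in\ii\mathbb R\cup\{\infty\}$. Finally, $\Lambda$ is an upper bound, over all inverters, on $\mu$, $T_s$, and $L_f\tau_c$, and on the following numbers and their reciprocals:
\[
\tau_p,\quad T_p,\quad \tau_p'/V,\quad \tau_s,\quad \tau_s'/V,\quad T_c,\quad \tau_c/g .
\]
\end{definition}

\begin{remark}
None of these quantities depends on $\ep_1$ or $\ep_2$, and $\Lambda$ involves only local data. Since $P_k(0)=0$, we have $\Lambda\ge\mu\ge1$. The number $2/\mu$ is the least symmetric disk margin~\cite{SPG} of the PLLs; Lemma~\ref{lem:mu} bounds $\mu$ in closed form. The number $1/\kappa$ is a generalized short-circuit ratio in the spirit of~\cite{DXWH}, with weights that account for both the power and the capacitor.
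\end{remark}

\begin{theorem}[Small-signal stability]\label{thm:main}
Consider the system~\eqref{eq:inv},~\eqref{eq:line} with $T_p>\tau_p$ at every inverter. Let $x^*$ be the equilibrium associated with a solution of~\eqref{eq:pf} that has nonzero entries.
\begin{enumerate}
\item\label{t1} We have $\rho>0$ if and only if $G_{22}$ is invertible and neither $A_p$ nor $A_s$ has an eigenvalue on the imaginary axis. In that case, let
\begin{equation}\label{eq:eps}
0<\ep_1,\ep_2\le\ep^*:=\left(\frac{\min\{1,\rho/\kappa\}}{22\,\Lambda^4}\right)^2 .
\end{equation}
Then the Jacobian at $x^*$ has no eigenvalue on the imaginary axis, and it has exactly as many unstable eigenvalues as $A_p$ and $A_s$ together. In particular, $x^*$ is locally exponentially stable if and only if $A_p$ and $A_s$ are Hurwitz.
\item\label{t2} If $\mu\kappa<1$, then $A_p$ and $A_s$ are Hurwitz and $\rho\ge1-\mu\kappa$. Hence $x^*$ is locally exponentially stable whenever
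\[
0<\ep_1,\ep_2\le\left(\frac{1-\mu\kappa}{22\,\Lambda^4}\right)^2 .
\]
\item\label{t3} Suppose that $w$ has nonzero entries, and put
\[
\chi_P=\big\|[w]^{-1}Z[\bar w]^{-1}[\sigma]\big\|_\infty,\qquad \chi_C=\big\|[w]^{-1}Z[\beta][w]\big\|_\infty .
\]
If $\chi_P<1/4$, then~\eqref{eq:pf} has exactly one solution with $|v_k-w_k|\le|w_k|/2$ for all $k$. At this solution, with $g=g^0$, the inequality $\mu\kappa<1$ holds provided that
\begin{equation}\label{eq:data}
c:=\frac1\mu-\chi_C>0\qquad\text{and}\qquad \chi_P<\frac{c}{(1+c)^2}=\frac14-\frac14\Big(\frac{1-c}{1+c}\Big)^2 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We prove part~\ref{t1} in six steps.

\emph{Step 1: the spectrum as $\ep_1=\ep_2=\ep\to0$.}
The states form a fast group $(\gamma,\iota,u,\xi)$, a middle group $(\eta,\phi,\delta,\sigma_a)$, and a slow group $\psi$. We apply Lemma~\ref{lem:split} twice.

At $\ep=0$ we have $\tilde\iota=\psi$. For $\psi=\vartheta=0$, the energy
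\[
\tfrac12\sum_k\big(\tau_c|\gamma|^2+L_f|\iota|^2+\beta|u|^2\big)_k+\tfrac12\xi^*L\xi
\]
of the fast group has derivative $-\sum_k(T_c|\iota|^2/\tau_c)_k-\xi^*R\xi$. If this vanishes along a trajectory, then $\iota=\xi=0$. It follows that $B_{\rm I}^\top Uu=0$, so $u=0$, and then $\gamma=0$. By LaSalle's principle the fast matrix is Hurwitz.

The fast steady state has $\iota=\psi$, $j=\cY u$, and $(\cY+\cB)u=\psi+(\cB-\cA)(0,\vartheta)$. With $x=(\cY+\cB)^{-1}\psi$, this reads $u=x+(I-G)(0,\vartheta)$, that is,
\begin{equation}\label{eq:qss}
u_1=x_1-G_{12}\vartheta,\qquad u_2-\vartheta=x_2-G_{22}\vartheta .
\end{equation}
The PLLs are driven by $u_2-\vartheta$. So the limiting middle matrix is block triangular, with diagonal blocks $A_p$ and $-\diag([\tau_s],[\tau_s])^{-1}$.

Suppose that $G_{22}$ is invertible; then so is $A_p$. The middle steady state has $u_2=\vartheta$. Thus $u_1=H\psi:=x_1-G_{12}G_{22}^{-1}x_2$ and
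\[
\sigma_a=[V](\cY+\cA)u=[V](\psi+Qu_1),\qquad Qy:=(\cA-\cB)(y,0).
\]
The slow matrix is therefore $-\Omega(I+QH)$. For $\psi=Qy$ we get $x=(G-I)(y,0)$, so $HQ=\Sigma-I$. Since $Q$ intertwines real diagonal matrices, the slow characteristic polynomial is
\[
\det(zI_n+\Omega)^2\det\big(I_n+HQ\,\Omega(zI_n+\Omega)^{-1}\big)=\det(zI_n+\Omega)\det(zI_n-A_s).
\]
The equation for $\psi$ contains no fast state, so the first use of Lemma~\ref{lem:split} leaves it unchanged, and the second use is legitimate. We conclude that the spectrum of the Jacobian consists of three groups:
\begin{itemize}
\item $6n+2m$ eigenvalues that converge to those of the fast matrix;
\item $5n$ eigenvalues $\ep(\lambda+o(1))$, where $\lambda$ runs over the eigenvalues of $A_p$ and, twice each, the numbers $-1/\tau_{s,k}$;
\item $2n$ eigenvalues $\ep^2(\lambda+o(1))$, where $\lambda$ runs over the eigenvalues of $A_s$ and of $-\Omega$.
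\end{itemize}

\emph{Step 2: the margin.}
Let $A_p^0$ be $A_p$ with $G_{22}$ replaced by $I$. It is Hurwitz because $T_p>\tau_p$. Eliminating $\eta$ and $\phi$ shows that $\det(zI-A_p)$ equals $\det(I+G_{22}\ell_p(z))$ times a polynomial independent of $G_{22}$. Hence~\eqref{eq:F} gives
\begin{equation}\label{eq:det1}
\frac{\det F(\bS_p(z))}{\det(I+\cZ\cB)}=\det\big(P+G_{22}(I-P)\big)=\frac{\det(zI-A_p)}{\det(zI-A_p^0)} .
\end{equation}
At $z=0$ this equals $\det G_{22}$. If $G_{22}$ is invertible, a Schur complement gives
\begin{equation}\label{eq:det2}
\frac{\det F(\bS_s(z))}{\det(I+\cZ\cB)}=\det G_{22}\,\frac{\det(zI-A_s)}{\det(zI+\Omega)} .
\end{equation}
At $z=\infty$ the two ratios are $1$ and $\det G_{22}$. This proves the first claim of part~\ref{t1}. From here on, assume $\rho>0$ and~\eqref{eq:eps}, and put
\[
\ep=\max\{\ep_1,\ep_2\},\qquad \nu_0=2\Lambda^2\sqrt\ep\le\frac1{4\Lambda}.
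\]

\emph{Step 3: imaginary eigenvalues.}
A null vector of the Jacobian has $\sigma_a=0$ and $j=\cY u$, so $F(0)u=0$. As $\bS_s(0)=0$ and $\rho>0$, we get $u=0$. The remaining equations then force all states to vanish. So $0$ is not an eigenvalue.

Now let $s=\ii\nu\ne0$. For each inverter put $q=L_f\tau_c$, $r=\tau_c/g$, and
\[
d=1+T_cs+qs^2,\quad h=\frac{1+T_cs}d,\quad y=\frac{rs}d,\quad f=\frac{1+T_ss/\ep_1}{1+\tau_ss/\ep_1},\quad
\ell_0=\frac{\ep_1\ep_2V}{\tau_s's},\quad \ell=\ell_0fh .
\]
In Steps 3--5, $P$ stands for $P(s/\ep_1)$. We first collect some bounds. Since $|d|\ge T_c|\nu|$,
\[
|f|\le\Lambda^2,\quad |f-1|\le\frac{\Lambda|\nu|}{\ep_1},\quad|\Im f|\le\frac{\Lambda^3\ep_1}{|\nu|},\quad|h-1|\le\Lambda^2|\nu| .
\]
Thus $|fh-1|\le2\Lambda|\nu|/\ep_1$ and $|\ell-\ell_0|\le2\Lambda^2\ep\le\frac12$. The number $\ell_0$ is imaginary, so $S=1/(1+\ell)$ and $S_0=1/(1+\ell_0)$ satisfy
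\begin{equation}\label{eq:S}
|S|\le2,\qquad|S-S_0|\le4\Lambda^2\ep,\qquad|S_0-1|\le\Lambda\ep_1\ep_2/|\nu| .
\end{equation}
For imaginary $z$, the assumption $T_p>\tau_p$ gives $\Lambda^{-2}\le|z^2\ell_p(z)|\le\Lambda^2$. Together with $1-P=\ell_pP$, this yields
\begin{equation}\label{eq:P}
|P|,\,|1-P|\le\tfrac12(1+\mu)\le\Lambda,\qquad|1-P|\le\Lambda^3\ep_1^2/\nu^2,\qquad|P|\le\Lambda^3\nu^2/\ep_1^2 .
\end{equation}

Suppose that $s$ is an eigenvalue. The line equations give $j=\cY(s)u$, where $\cY(s)$ is unitarily similar to
\begin{equation}\label{eq:Ys}
\diag\big(U^*Y(\ii+\ii\nu)U,\ U\,\overline{Y(\ii-\ii\nu)}\,U^*\big)
\end{equation}
by a similarity that commutes with $W$. At each inverter, with $D=\diag(1,P)$, the control equations give
\[
(0,\vartheta)=(I-D)u,\qquad \iota=-\ell\,(j+\cA u)-gyDu .
\]
All states are thus linear functions of $u$, so $u\ne0$. Substituting in~\eqref{eq:lin2} gives
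\[
(1+\ell)(j+\cA u)=-\beta su-(\cB-\cA+gy)Du .
\]
Therefore $(\cY(s)+E)u=0$, where $E$ has one $2\times2$ block per inverter,
\begin{equation}\label{eq:E}
E=E_0(\bS)+gy\,\bS+\beta sS\,I,\qquad\bS=\diag(S,SP).
\end{equation}
The next two steps show that $\cY(s)+E$ is invertible. We use $\|\cA\|=|\alpha|\le g$ and $\|\cB\|=\beta\le g$ for each block.

\emph{Step 4: frequencies $|\nu|\ge\nu_0$.}
The Hermitian part of $\cY(s)$ is positive definite, so it suffices to prove the same for each block of $E$. Write
\[
E=gyI+(\beta sI+\cB)+(\cA-\cB-gyI)(I-\bS)-\beta s(1-S)I .
\]
The second term is skew-Hermitian. Also,
\[
|\Re(s(1-S))|=|S|^2|\nu\Im\ell|\le4\Lambda\ep^2|\Re(fh)| .
\]
So it is enough to show that
\begin{equation}\label{eq:pass}
\Re y>(2+|y|)\,\|I-\bS\|+4\Lambda\ep^2|\Re(fh)| .
\end{equation}
Multiply both sides by $|d|^2/\nu^2$. The left side becomes $rT_c\ge\Lambda^{-2}$.

For the right side, put $x=|\nu|/\nu_0\ge1$. From $\nu_0\le1/(4\Lambda)$ we get
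\[
|1+T_cs|\le\tfrac43x,\qquad|d|\le\tfrac43x^2,\qquad(2+|y|)|d|\le3x^2 .
\]
By~\eqref{eq:S} and~\eqref{eq:P},
\[
|d|\,\|I-\bS\|\le2|d\ell|+2|d|\,|1-P|\le\frac83\,\frac{\Lambda^3\ep^2}{\nu_0}+\frac83\,\frac{\Lambda^3\ep^2}{\nu_0^2}\le\frac{10}3\,\frac{\Lambda^3\ep^2}{\nu_0^2}.
\]
So the first term contributes at most $10\Lambda^3\ep^2/\nu_0^4$. Next, $|d|^2h=1+(T_c^2-q)\nu^2-\ii T_cq\nu^3$, and therefore
\[
\frac{|d|^2}{\nu^2}|\Re(fh)|\le\Lambda^2(\nu_0^{-2}+\Lambda^2)+\ep\Lambda^5\le\frac{2\Lambda^2}{\nu_0^2}.
\]
So the second term contributes at most $8\Lambda^3\ep^2/\nu_0^2\le\Lambda^3\ep^2/\nu_0^4$. The total is at most $11/(16\Lambda^5)<\Lambda^{-2}$, which proves~\eqref{eq:pass}.

\emph{Step 5: frequencies $0<|\nu|\le\nu_0$.}
We compare $\bS$ with a member $\bS_0$ of the families~\eqref{eq:fam}, using~\eqref{eq:S} and~\eqref{eq:P}.
\begin{itemize}
\item If $|\nu|\le\ep_1\sqrt{\ep_2}$, take $\bS_0=\bS_s(s/(\ep_1\ep_2))$, whose blocks are $\diag(S_0,0)$. Then $\|\bS-\bS_0\|\le4\Lambda^3\ep\le\nu_0$.
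\item Otherwise take $\bS_0=\bS_p(s/\ep_1)$. Then $\|\bS-\bS_0\|\le\Lambda(4\Lambda^2\ep+\Lambda\sqrt\ep)\le\nu_0$.
\end{itemize}
In this band $|d|\ge15/16$, so $|y|\le\frac{16}{15}\Lambda\nu_0$. Also $\|\bS\|\le2\Lambda$. By~\eqref{eq:E},
\[
\|W^{-1}(E-E_0(\bS_0))\|\le2\nu_0+\tfrac{32}{15}\Lambda^2\nu_0+2\nu_0\le7\Lambda^2\nu_0 .
\]
Lemma~\ref{lem:gain} gives $\|W^{-1}E_0(\bS_0)\|\le\mu\le\Lambda$. Lemma~\ref{lem:net} and~\eqref{eq:Ys} give
\[
\|W^{1/2}(\cY(s)^{-1}-\cZ)W^{1/2}\|\le\tfrac43\kappa\nu_0,\qquad\|W^{1/2}\cY(s)^{-1}W^{1/2}\|\le\tfrac43\kappa .
\]
Since $W$ commutes with $E$ and $E_0$, it follows that
\[
\big\|W^{1/2}\big(I+\cY(s)^{-1}E-F(\bS_0)\big)W^{-1/2}\big\|\le\tfrac43\kappa(7\Lambda^2+\Lambda)\nu_0<22\,\kappa\Lambda^4\sqrt\ep\le\rho .
\]
By the definition of $\rho$, the matrix $I+\cY(s)^{-1}E$ is invertible.

\emph{Step 6: counting.}
The Jacobian is continuous in $(\ep_1,\ep_2)$ and has no imaginary eigenvalue on the connected set $(0,\ep^*]^2$. Its number of unstable eigenvalues is therefore constant on that set, and Step~1 evaluates the constant. Lyapunov's indirect method completes part~\ref{t1}.

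Turning to part~\ref{t2}, let $\Re z\ge0$ or $z=\infty$, and let $\bS$ be $\bS_s(z)$ or $\bS_p(z)$. By the maximum principle, every entry of $2\bS-I$ has modulus at most $\mu$. Lemma~\ref{lem:gain} gives $\|W^{-1}E_0(\bS)\|\le\mu$, so
\[
\sigma_{\min}\big(W^{1/2}F(\bS)W^{-1/2}\big)\ge1-\mu\kappa>0 .
\]
By~\eqref{eq:det1}, $A_p$ is Hurwitz and $G_{22}$ is invertible. By~\eqref{eq:det2}, $A_s$ is Hurwitz. Since $\kappa<1$, we have $\min\{1,\rho/\kappa\}\ge1-\mu\kappa$, and part~\ref{t1} applies.

For part~\ref{t3}, write $\chi_P=a/(1+a)^2$ with $0\le a<1$. Lemma~\ref{lem:pf} provides the solution and the bound $V_k\ge|w_k|/(1+a)$. Let $|Z|$ be the symmetric matrix of the moduli of the entries of $Z$. Then $\kappa\le\|W^{1/2}|Z|W^{1/2}\|$, and the latter is the spectral radius of $|Z|W$. Using $g_k^0\le|\sigma_k|/V_k^2+\beta_k$, we obtain
\[
\kappa\le\big\|[\,|w|\,]^{-1}|Z|\,W\,[\,|w|\,]\big\|_\infty\le(1+a)^2\chi_P+\chi_C=a+\chi_C .
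\]
The function $a/(1+a)^2$ increases on $[0,1]$, and $c\le1$. So~\eqref{eq:data} implies $a<c$, and hence $\kappa<1/\mu$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The PLL boundary layer used in~\cite{JPJDB} is $A_p^0$. Equation~\eqref{eq:qss} shows what it omits: turning a PLL angle turns the injected current, and this changes every terminal voltage.
\item Without loads, $w$ is the vector of ones and the solvability condition of~\cite{JPJDB} reads $\chi_P\le1/4$. With loads we use the normalization of~\cite{WBLP}. The value $1/4$ is a true limit: a single line with $Z\sigma<-1/4$ has no power-flow solution.
\item Shifting $\delta_k$ by $\pi$ at some inverters produces $2^n-1$ further equilibria. Step~1 applies to them with the corresponding $V_k$ negative, and $G_{22}$ changes only by a diagonal similarity. If $G_{22}$ is invertible, then $-\Omega$ contributes a positive slow eigenvalue. All these equilibria are then unstable for small $\ep_1=\ep_2$.
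\item We have not optimized the constant or the exponents in~\eqref{eq:eps}, and $\ep^*$ is far smaller than the ratios used in practice. Its value lies in its uniformity. By part~\ref{t2}, one tuning stabilizes every network, of any size and with arbitrarily small line resistances, on which $\Lambda$ is bounded and $\mu\kappa$ stays below a fixed number less than $1$.
\end{enumerate}
\end{remark}

\subsection{Corollaries}

\begin{corollary}[One inverter]\label{cor:single}
Let $n=1$ and $T_p>\tau_p$. Write $Z=R_1+\ii X_1$, and put
\[
\Delta_1=1-|Z\alpha|^2,\qquad\Delta_2=1-\Re(Z\alpha)-\beta X_1-\beta|Z|^2\Im\alpha .
\]
\begin{enumerate}
\item\label{c1} If $\Delta_1\Delta_2\neq0$ and~\eqref{eq:eps} holds, then $x^*$ is locally exponentially stable when $\Delta_1>0$ and $\Delta_2>0$, and it is unstable otherwise. At unity power factor, $\Delta_2>0$ reads $R_1\alpha+X_1\beta<1$.
\item\label{c2} Fix $\alpha$ and $\beta$ with $\Re\alpha>0$ and $\Im\alpha<\beta$, and let $g=g^0$. For every $\kappa>1$ close enough to $1$, there is a line with loading $\kappa$ on which $x^*$ is unstable, for all gains with $T_p>\tau_p$ and all $\ep_1,\ep_2\le\ep^*$. Hence the constant $1$ in Theorem~\ref{thm:main}\ref{t2} cannot be increased.
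\end{enumerate}
\end{corollary}
\begin{proof}
The matrix $G$ represents $u\mapsto(u+Z\alpha\bar u)/(1+\ii\beta Z)$. So
\[
\det G=\frac{\Delta_1}{|1+\ii\beta Z|^2},\qquad G_{22}=\Re\frac{1-Z\alpha}{1+\ii\beta Z}=\frac{\Delta_2}{|1+\ii\beta Z|^2},\qquad\Sigma=\frac{\Delta_1}{\Delta_2}.
\]
The eigenvalues of $A_p$ are the roots of $\tau_p'T_pz^2(1+\tau_pz)+G_{22}V(1+T_pz)$. By the Routh test, this cubic is Hurwitz if $G_{22}>0$. If $G_{22}<0$, it has one unstable root and no imaginary root. Theorem~\ref{thm:main}\ref{t1} gives~\ref{c1}.

For~\ref{c2}, take $Z=(\kappa/g)\,|\alpha-\ii\beta|/(\alpha-\ii\beta)$. This line has positive resistance and reactance, and $v=1/(1-Z\alpha)$ solves~\eqref{eq:pf} with $w=1$ and $\sigma=\alpha|v|^2$. Since $\Re\alpha\ne0$, we have $|\alpha|<g$ and $|\alpha-\ii\beta|<2g$. So $\Delta_1>0$ for $\kappa$ near $1$. By polarization,
\[
4\Delta_2=|2-Z(\alpha-\ii\beta)|^2-|Z(\alpha+\ii\beta)|^2 .
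\]
For $\kappa$ near $1$, this has the sign of $2-\kappa(|\alpha-\ii\beta|+|\alpha+\ii\beta|)/g=2(1-\kappa)$. Finally, Lemma~\ref{lem:mu} shows that $\mu$ can be made arbitrarily close to $1$.
\end{proof}

Hurwitzness of $M$ is not necessary either. For $Z=(1+\ii)/2$, $\alpha=-1/4$, and $\beta=21/10$, both $\Delta_1$ and $\Delta_2$ are positive, while the trace of $G$ has the sign of $1-\beta X_1<0$.

Example~\ref{ex:one} used a large capacitor. The next example shows that in a network neither a large capacitor nor a heavy load is needed.

\begin{example}[The factor $\mu$ has the right order]\label{ex:two}
Connect inverter~1 to the grid through the impedance $1+2\ii$, and inverter~2 to inverter~1 through $2+\ii$. For small $t>0$, let $\alpha=t(1,1+\ii)$ and $\beta_1=\beta_2=t^2$. The vector $v=(I-Z[\alpha])^{-1}w=w+O(t)$ solves~\eqref{eq:pf} with $\sigma_k=\alpha_kV_k^2$. Choose $T_p=1$, $\tau_p=1-t$, and $\tau'_{p,k}=V_k$, keep the other constants fixed, and let $g=g^0$.

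Then $\chi_P$ and $\kappa$ are $O(t)$, and $G=I+O(t)$. So $M$ and $A_s$ are Hurwitz, and the hypotheses of~\cite{JPJDB} hold. Moreover,
\[
G_{22}=I-\Re(Z[\alpha])+O(t^2)=I-t\begin{pmatrix}1&-1\\1&0\end{pmatrix}+O(t^2)
\]
has the eigenvalues $\lambda_\pm=1-te^{\pm\ii\pi/3}+O(t^2)$. The two PLLs have the same $\ell_p$. By~\eqref{eq:det1}, the eigenvalues of $A_p$ are the roots of $(1+z)(z^2+\lambda_\pm)-tz^3$. Two of these lie near $-1$. The others are
\[
\ii+\tfrac14(\pm\sqrt3-1)\,t+O(t^2)
\]
and their conjugates. By Theorem~\ref{thm:main}\ref{t1}, the Jacobian has exactly two unstable eigenvalues for all small $\ep_1,\ep_2$.

Part~\ref{t2} forces $\mu\ge1/\kappa\to\infty$, while Lemma~\ref{lem:mu} gives $\mu\le5/t$. Thus $\mu\kappa$ stays bounded as $t\to0$. Consequently, $\mu$ cannot be replaced in the condition $\mu\kappa<1$ by any function that is $o(\mu)$.
\end{example}

\section{Worked Examples}\label{sec:ex}

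The numbers in this section come from closed-form expressions, not from simulation. The stability statements refer to the range~\eqref{eq:eps}; we do not claim that the bandwidths used in~\cite{JPJDB} lie in that range.

\subsection{Designing for a Loading Range}
The last column of~\cite[Table~III]{JPJDB} has $\tau_p:\tau_p':T_p=1.27\cdot10^{-5}:4.7\cdot10^{-3}:0.125$. In a network without loads, the solution in Theorem~\ref{thm:main}\ref{t3} has $\frac12\le V_k\le\frac32$. Lemma~\ref{lem:mu} then gives $\mu\le1.15$. If $\chi_C\le0.05$, then $c>0.8195$, and~\eqref{eq:data} holds for all $\chi_P\le0.2475$. This is $99\%$ of the solvability range, on every topology and for all power factors.

\subsection{Monitoring a Radial Feeder}
Consider $n$ identical inverters along a path of identical lines, each of reactance $X_1$ and impedance $z_1$, with the grid at one end and $\sigma=0$. Then $G=\langle(I+\ii\beta z_1\mathcal L^{-1})^{-1}\rangle$. Here $\mathcal L$ is the grounded Laplacian of the path, with eigenvalues
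\[
\lambda_k=4\sin^2\frac{(2k-1)\pi}{4n+2},\qquad k=1,\dots,n .
\]
In an eigenbasis of $\mathcal L$, both $G_{22}$ and $\Sigma$ are diagonal, and their $k$th entries have the sign of $\lambda_k-\beta X_1$. Suppose that none of these differences is zero. By Theorem~\ref{thm:main}\ref{t1} and the Routh test above, the Jacobian has exactly $2\,\#\{k:\lambda_k<\beta X_1\}$ unstable eigenvalues.

The feeder of~\cite[Section~V]{JPJDB} has $\beta X_1=(120\pi)^2(2\cdot10^{-3})(2\cdot10^{-5})\approx5.68\cdot10^{-3}$. We have $\lambda_1\approx5.87\cdot10^{-3}$ for $n=20$ and $\lambda_1\approx5.34\cdot10^{-3}$ for $n=21$. The limit at zero power is thus $20$ inverters, and it is set by the filter capacitors. The reduced test in~\cite[Table~I]{JPJDB} reports this same number at every injection level listed there.

\section{Conclusion}
Under three separated time scales, and outside marginal cases, the small-signal stability of a grid-following inverter network is decided by one block of $G$ and its Schur complement. The separation that suffices is explicit, and the eigenvalue test can be skipped when $\mu\kappa<1$. The results are local and are limited to $RL$ lines, resistive loads, and a stiff grid. A separation bound tight enough for practical tuning remains open.

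\appendices
\section{Auxiliary Estimates}

The first lemma is the classical decoupling transformation~\cite[Chapter~2]{KKO}.

\begin{lemma}\label{lem:split}
Let the blocks $A_{kl}$ be continuous in $\ep\ge0$, with $A_{22}(0)$ invertible. For small $\ep>0$, the spectrum of
$\left(\begin{smallmatrix}A_{11}&A_{12}\\A_{21}/\ep&A_{22}/\ep\end{smallmatrix}\right)$
is the union of the spectra of $A_{11}-A_{12}K$ and $(A_{22}+\ep KA_{12})/\ep$, where $K(\ep)$ is continuous and $K(0)=A_{22}(0)^{-1}A_{21}(0)$.
\end{lemma}
\begin{proof}
The implicit function theorem solves $A_{21}-A_{22}K+\ep K(A_{11}-A_{12}K)=0$ for $K$. The change of variables $(x_1,x_2)\mapsto(x_1,x_2+Kx_1)$ then makes the matrix block triangular.
\end{proof}

\begin{lemma}\label{lem:net}
For $|\nu|<1$, we have $\|W^{1/2}(Z(\ii+\ii\nu)-Z)W^{1/2}\|\le\kappa|\nu|/(1-|\nu|)$.
\end{lemma}
\begin{proof}
We first derive the classical Foster expansion of $Z(p)$. Let the columns of $N$ be a basis of $\ker B_{\rm I}$ with $N^\top LN=I$ and $N^\top RN=[a]$, where $a_k>0$. Let $N_0=L^{-1}B_{\rm I}^\top(B_{\rm I}L^{-1}B_{\rm I}^\top)^{-1}$, so that $B_{\rm I}N_0=I$ and $N^\top LN_0=0$. Substitute $\xi=N_0i_o+Nx$ in $(R+pL)\xi=B_{\rm I}^\top v$, multiply by $N^\top$ and by $N_0^\top$, and eliminate $x$. The result is
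\[
Z(p)=N_0^\top RN_0+pX_0-\sum_k\frac{c_kc_k^\top}{p+a_k},\qquad X_0=N_0^\top LN_0,
\]
where the $c_k$ are the columns of $N_0^\top RN$. Put $X_k=c_kc_k^\top/(1+a_k^2)$ for $k\geq1$. All the $X_k$ are positive semidefinite, and $\sum_{k\ge0}X_k=\Im Z$. Moreover,
\[
Z(\ii+\ii\nu)-Z=\sum_{k\ge0}\theta_kX_k,\qquad\theta_0=\ii\nu,\qquad\theta_k=\frac{\ii\nu(a_k-\ii)}{a_k+\ii(1+\nu)}\quad(k\ge1).
\]
Each $|\theta_k|$ is at most $|\nu|/(1-|\nu|)$. For vectors $x$ and $x'$, the Cauchy--Schwarz inequality gives
\[
\sum_k|x^*X_kx'|\le\big(x^*(\Im Z)x\big)^{1/2}\big(x'^*(\Im Z)x'\big)^{1/2}.
\]
The claim follows because $\|W^{1/2}(\Im Z)W^{1/2}\|\le\kappa$.
\end{proof}

\begin{lemma}\label{lem:gain}
For one inverter, let $g\ge g^0$ and $\bS=\diag(S_1,S_2)$ with $S_1,S_2\in\mathbb C$. Then
\[
\|E_0(\bS)\|\le g\max\{1,|2S_1-1|,|2S_2-1|\}.
\]
\end{lemma}
\begin{proof}
Write $\alpha=a+\ii b$, so that $\cA=\left(\begin{smallmatrix}a&b\\b&-a\end{smallmatrix}\right)$ and $\cB=\beta\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. For $x,y\in\mathbb C^2$,
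\[
\|\cA x+\cB y\|^2=|\alpha|^2\|x\|^2+\beta^2\|y\|^2+2\beta b\Re(\bar x_1y_1-\bar x_2y_2)-2\beta a\Re(\bar x_1y_2+\bar x_2y_1).
\]
The triangle inequality gives $g^0\ge\max\{|\alpha|,\beta\}$, and direct expansion gives $((g^0)^2-|\alpha|^2)((g^0)^2-\beta^2)=\beta^2a^2$. So the last term above is at most
\[
2\beta|a|\,\|x\|\,\|y\|\le(g^2-|\alpha|^2)\|x\|^2+(g^2-\beta^2)\|y\|^2 .
\]
Now take $x=(I-\bS)u$ and $y=\bS u$, and put $\zeta_k=|2S_k-1|$. Then
\[
|x_k|^2+|y_k|^2=\tfrac12(1+\zeta_k^2)|u_k|^2,\qquad2\Re(\bar x_ky_k)=\tfrac12(1-\zeta_k^2)|u_k|^2 .
\]
With $b_1=b$ and $b_2=-b$, we obtain
\[
\|E_0(\bS)u\|^2\le\sum_{k=1}^2\tfrac12\big((g^2+\beta b_k)+(g^2-\beta b_k)\zeta_k^2\big)|u_k|^2 .
\]
Since $\beta|b|\le g^2$, the $k$th coefficient is a convex combination of $g^2$ and $g^2\zeta_k^2$.
\end{proof}

\begin{lemma}\label{lem:mu}
If $T_p>\tau_p$, then for all real $\nu$,
\[
|2P(\ii\nu)-1|^2\le1+\frac4{(1-\tau_p/T_p)^2}\left(\frac{\tau_p'}{VT_p}+\frac{V\tau_p}{\tau_p'}+\frac{2\tau_p}{T_p}\right).
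\]
\end{lemma}
\begin{proof}
Let $\nu\neq0$, and put $a=\tau_p/T_p<1$, $b=VT_p/\tau_p'$, and $x=\tau_p'T_p\nu^2/V$. A direct computation gives
\[
|2P(\ii\nu)-1|^2=1+\frac{4x(1+abx)}\Gamma,\qquad\Gamma=(1-x)^2+bx(1-ax)^2 .
\]
Apply the Cauchy--Schwarz inequality to the identities $1-a=(1-ax)-a(1-x)$ and $(1-a)x=(1-ax)-(1-x)$. This yields
\[
\frac{(1-a)^2}\Gamma\le\frac1{bx}+a^2,\qquad\frac{(1-a)^2x^2}\Gamma\le\frac1{bx}+1 .
\]
Using the first bound for $x\le1/a$ and the second otherwise, we get $(1-a)^2x/\Gamma\le1/b+a$. Using the first for $x\le1$ and the second otherwise, we get $(1-a)^2x^2/\Gamma\le1/b+1$. Hence $(1-a)^2x(1+abx)/\Gamma\le1/b+ab+2a$, which is the claim.
\end{proof}

\section{Solvability of the Power-flow Equation}

The following statement is essentially that of~\cite{WBLP}. We include the proof because we need the voltage bound.

\begin{lemma}\label{lem:pf}
Let $w$ have nonzero entries, and let $\chi_P=a/(1+a)^2$ with $0\le a<1$. Then~\eqref{eq:pf} has exactly one solution with $|v_k/w_k-1|\le\frac12$ for all $k$. It satisfies $|v_k|\ge|w_k|/(1+a)$.
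\end{lemma}
\begin{proof}
In the variables $x_k=v_k/w_k$, equation~\eqref{eq:pf} is the fixed-point equation
\[
x=\mathbf 1+[w]^{-1}Z[\bar w]^{-1}[\sigma]\,(1/\bar x_k)_k .
\]
On the set $\|x-\mathbf1\|_\infty\le a/(1+a)$ we have $|x_k|\ge1/(1+a)$. The right side therefore maps this set into itself, with Lipschitz constant at most $(1+a)^2\chi_P=a<1$. Let $x$ be its fixed point, and let $x'$ be any solution with $\|x'-\mathbf1\|_\infty\le\frac12$. Then $\|x-x'\|_\infty\le2(1+a)\chi_P\|x-x'\|_\infty$. Since $2a/(1+a)<1$, we get $x'=x$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{JPJDB} S.~Jafarpour, V.~Purba, B.~B. Johnson, S.~V. Dhople, and F.~Bullo, ``Singular perturbation and small-signal stability for inverter networks,'' arXiv:1902.02478. Also published in \emph{IEEE Trans. Control Netw. Syst.}; our statements about this work refer to the arXiv version.
\bibitem{WBLP} C.~Wang, A.~Bernstein, J.-Y. Le~Boudec, and M.~Paolone, ``Explicit conditions on existence and uniqueness of load-flow solutions in distribution networks,'' \emph{IEEE Trans. Smart Grid}, vol.~9, 2018.
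\bibitem{HXDD} L.~Huang, H.~Xin, W.~Dong, and F.~D\"orfler, ``Impacts of grid structure on PLL-synchronization stability of converter-integrated power systems,'' arXiv:1903.05489.
\bibitem{DXWH} W.~Dong, H.~Xin, D.~Wu, and L.~Huang, ``Small signal stability analysis of multi-infeed power electronic systems based on grid strength assessment,'' \emph{IEEE Trans. Power Syst.}, vol.~34, 2019.
\bibitem{CP} ``Characterizing the role of complex power in small-signal synchronization stability of multi-converter power systems,'' arXiv:2312.17528.
\bibitem{GP} L.~Huang, D.~Wang, X.~Wang, H.~Xin, P.~Ju, K.~H. Johansson, and F.~D\"orfler, ``Gain and phase: Decentralized stability conditions for power electronics-dominated power systems,'' \emph{IEEE Trans. Power Syst.}, vol.~39, no.~6, 2024.
\bibitem{BAD} E.~Baron-Prada, A.~Anta, and F.~D\"orfler, ``On the impact of operating points on small-signal stability: Decentralized stability sets via scaled relative graphs,'' arXiv:2603.13922.
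\bibitem{Survey} L.~Huang, V.~H\"aberle, R.~Leng, H.~Xin, H.~Geng, F.~D\"orfler, and X.~He, ``Decentralized stability certificates for interoperability in power-electronics-dominated power systems,'' arXiv:2610.26527.
\bibitem{ZG} Y.~Zhang, Y.~Gu, Y.~Zhu, Y.~Li, H.-D. Chiang, and T.~C. Green, ``Consideration of control-loop interaction in transient stability of grid-following inverters using bandwidth separation method,'' arXiv:2605.05932.
\bibitem{GCBD} D.~Gro\ss, M.~Colombino, J.-S. Brouillon, and F.~D\"orfler, ``The effect of transmission-line dynamics on grid-forming dispatchable virtual oscillator control,'' arXiv:1802.08881.
\bibitem{SGCD} I.~Suboti\'c, D.~Gro\ss, M.~Colombino, and F.~D\"orfler, ``A Lyapunov framework for nested dynamical systems on multiple time scales with application to converter-based power systems,'' arXiv:1911.08945.
\bibitem{GAL} W.~M. Griggs, B.~D.~O. Anderson, and A.~Lanzon, ``A `mixed' small gain and passivity theorem in the frequency domain,'' \emph{Systems \& Control Letters}, vol.~56, 2007.
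\bibitem{HBL} L.~Harnefors, M.~Bongiorno, and S.~Lundberg, ``Input-admittance calculation and shaping for controlled voltage-source converters,'' \emph{IEEE Trans. Ind. Electron.}, vol.~54, no.~6, 2007.
\bibitem{SPG} P.~Seiler, A.~Packard, and P.~Gahinet, ``An introduction to disk margins,'' \emph{IEEE Control Systems Magazine}, vol.~40, no.~5, 2020.
\bibitem{KKO} P.~V. Kokotovi\'c, H.~K. Khalil, and J.~O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. SIAM, 1999.
\end{thebibliography}
\end{document}
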